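\documentclass[twocolumn]{article}
\usepackage{times}
\usepackage{latexsym}

\newtheorem{theorem}{Theorem}
\newcommand{\myproof}{\noindent {\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\diamond$}\medskip}
\newcommand{\PREC}{\mbox{\sc Precedence}}

\begin{document}

\title{A Simple Proof that Pairwise Value Precedence\\ Loses Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Walsh proved that generalized arc consistency on a global value
precedence constraint is strictly stronger than on its decomposition
into all pairs of values. We give a complete proof that uses three
variables and one argument for all the pairs. It applies whenever there
are at least three variables and three ordered values, or four of each
if domains may contain only the ordered values. We prove that these
bounds are exact, and that the three variable counterexample, which is
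the core of Walsh's, is essentially unique. Finally, we give short
proofs of his companion results on partial interchangeability, 0/1
matrix models and set variables, repairing two of the published
arguments.
\end{abstract}

\section{INTRODUCTION}

The names of values often carry no information. If we rename the colours
in a graph colouring, or renumber identical bins in a packing, we get
the same solution in disguise. Value precedence keeps a solver away from
such copies by prescribing the order in which interchangeable values
make their first appearance \cite{ll04}.

This order can be imposed by one global constraint, or by a separate
constraint for each pair of values. Law conjectured that the two choices
prune equally well \cite{law}. Walsh refuted this
\cite[Theorem~1]{w06}. We take this to be the main theorem of his paper,
since it is the reason to treat precedence globally. His proof exhibits
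four variables with seven values in their domains, and asserts that six
pairwise constraints support all seven. Finding the supports is left to
the reader.

That proof is already short, so any gain must be modest. We remove one
variable and, more usefully, the inspection of individual pairs. The
observation we need is that ``$j$ precedes $k$'' can be satisfied by not
using $k$. As long as no variable is fixed to $k$, each pairwise
constraint can escape in this way, even when they cannot all escape
together. We then show that no smaller counterexample exists. The later
sections, on which the main proof does not depend, treat the other
theorems of \cite{w06} apart from the one on wreath values.

\section{BACKGROUND}

Each variable $X_i$ has a finite, non-empty domain $D_i$. A
\emph{support} for a constraint is a satisfying assignment drawn from
these domains. The constraint is \emph{generalized arc consistent}
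(\emph{GAC}) iff each value of each variable appears in some support.
Enforcing GAC deletes unsupported values until none is left.

A set variable ranges over the sets between a lower and an upper bound.
A \emph{bound support} is a satisfying assignment within these bounds,
and within any cardinality bounds. A constraint on set variables is
\emph{bound consistent} (\emph{BC}) iff it has a bound support, and each
undecided element of each set is included in one bound support and
excluded from another.

One consistency property is \emph{at least as strong} as another iff all
domains that have the first have the second. It is \emph{strictly
stronger} iff, in addition, the converse fails.

We name the interchangeable values $1,\ldots,m$, where $m \geq 2$, and
call them the \emph{listed} values. For $j<k$, the pairwise constraint
$P(j,k)$ holds iff every occurrence of $k$ in $X_1,\ldots,X_n$ has an
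occurrence of $j$ somewhere before it. The global constraint
$$\PREC([1,\ldots,m],[X_1,\ldots,X_n])$$
is the conjunction of $P(j,k)$ over $1 \leq j<k \leq m$. We call its
supports \emph{solutions}. None of these constraints distinguishes one
unlisted value from another, so we write all unlisted values as 0.

\section{MULTIPLE VALUE INTERCHANGEABILITY}

We state Walsh's theorem with the sizes made explicit.

\begin{theorem}\label{main}
GAC on \PREC\ is at least as strong as GAC on $P(j,k)$ for all
$1 \leq j<k \leq m$, and is strictly stronger whenever $m,n \geq 3$. If
domains may contain only listed values, it is strictly stronger whenever
$m,n \geq 4$.
\end{theorem}
\myproof
A solution is a support for every $P(j,k)$, which gives the first claim.
For the second, take
$$X_1 \in \{0,1\}, \quad X_2 \in \{0,2\}, \quad X_3 \in \{2,3\},
\eqno(*)$$
and fix any further variables to 0. Either value of $X_3$ needs an
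earlier 1, so \PREC\ prunes 0 from $X_1$. But no $P(j,k)$ prunes
anything. A non-zero value is supported by one of the two solutions that
begin $1,2$. A zero is supported by giving every other variable a value
different from $k$, which is possible as no domain is $\{k\}$.

For the last claim, put 0 at the head of the list and a variable fixed
to 0 at the head of the sequence. The new constraints $P(0,k)$ always
hold, and the old ones are unaffected.
\myqed

For $m=n=3$, this last step gives Walsh's example with its values
shifted down by one. The overlap cannot be avoided, as every smallest
counterexample has this form.

\begin{theorem}\label{least}
Suppose every $P(j,k)$ is GAC but \PREC\ is not. Then $m,n \geq 3$, and
$m,n \geq 4$ if the domains contain only listed values. If $n=3$ then,
writing unlisted values as 0, the domains are those in $(*)$.
\end{theorem}
\myproof
If a domain contains $k \geq 2$, GAC on $P(k-1,k)$ puts $k-1$ in an
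earlier domain. Thus $D_i \subseteq \{0,\ldots,i\}$. Some domain
contains 3, as otherwise no value exceeds 2 and \PREC\ coincides with
$P(1,2)$. Hence $m,n \geq 3$. If all values are listed then $D_1=\{1\}$,
so each $P(1,k)$ always holds. Deleting $X_1$ and taking 1 off the list
leaves another counterexample, so $m,n \geq 4$.

Now let $n=3$. Then $i \in D_i$ for $i=1,2,3$. Setting $X_1=1$ turns any
support for $P(2,3)$ into a solution, so the value in no solution must
be $0 \in D_1$. Its support for $P(1,2)$ shows that $D_2$ contains some
$a \leq 1$. The support of $X_2=a$ for $P(2,3)$ shows that $D_3$
contains some $b \leq 2$. For all such $a$ and $b$, the sequence
$[0,a,b]$ must violate precedence, which happens only when $a=0$ and
$b=2$. This gives $(*)$.
\myqed

Walsh recovers the lost pruning with a ternary encoding. For
completeness we recall why it works; this argument is standard and we
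claim no novelty for it. Precedence says that the listed values in each
prefix form an initial segment of $1,\ldots,m$. It is therefore
expressed by variables $Y_i \in \{0,\ldots,m\}$ with $Y_1=0$ and, for
$1 \leq i \leq n$, the ternary constraint
$$X_i \leq Y_i+1 \ \wedge \ Y_{i+1}=\max(X_i,Y_i).$$
Consecutive constraints share one variable, and others share none. If
all are GAC, a support for any one of them extends left and right, a
constraint at a time, to a solution. So \PREC\ is GAC. One forward sweep
pruning each $Y_{i+1}$, followed by one backward sweep pruning each
$X_i$ and $Y_i$, makes them all GAC or empties a domain. With domains
$D_i$ of size at most $d$, each constraint allows at most $(m+1)d$
triples, so the sweeps take $O(nmd)$ time.

\section{PARTIAL INTERCHANGEABILITY}

Suppose the values fall into several ordered classes, and the global
constraint asks for precedence within each class. The same escape proves
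Theorem~2 of \cite{w06}, with two variables in place of five.

\begin{theorem}
GAC on the global constraint for several classes is in general strictly
stronger than GAC on one precedence constraint per class.
\end{theorem}
\myproof
A global support serves for each class. Now take the classes $[1,2]$,
$[3,4]$ and $[5]$, with $X_1 \in \{1,3,5\}$ and $X_2 \in \{2,4\}$. The
global supports are $[1,2]$ and $[3,4]$, which cover everything but
$X_1=5$. Each class on its own supports $X_1=5$, as $X_2$ can take a
value outside that class.
\myqed

\section{MAPPING INTO VARIABLE SYMMETRY}

Suppose all values are listed, and channel into a 0/1 matrix with
$B_{i,j}=1$ iff $X_i=j$. Let $C_j$ be its $j$th column. The \emph{matrix
decomposition} consists of these channelling constraints, the row sums
$\sum_j B_{i,j}=1$, and the orderings $C_j \geq_{\rm lex} C_{j+1}$.
Theorems~4 and~5 of \cite{w06} need neither induction nor a new example.

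\begin{theorem}
When all values are listed, \PREC\ is logically equivalent to the matrix
decomposition. For $m,n \geq 4$, GAC on \PREC\ is strictly stronger on
the $X_i$ than GAC on the constraints of this decomposition.
\end{theorem}
\myproof
Two columns never have a 1 in the same row, so they first differ where
either first has a 1. Thus $C_j \geq_{\rm lex} C_k$ iff $P(j,k)$, and
the equivalence follows by transitivity.

Give each $B_{i,j}$ the values it takes as $X_i$ ranges over $D_i$. The
channelling constraints and row sums are then GAC. If $P(j,j+1)$ is GAC,
its supports translate into supports for every value in
$C_j \geq_{\rm lex} C_{j+1}$. The decomposition therefore prunes no
$X_i$ when all the $P(j,k)$ are GAC, and Theorem~\ref{main} applies.
\myqed

This also repairs the proof of Theorem~5 in \cite{w06}. The
decomposition is not GAC on the example given there, since
$[0,B_{2,2},0] \geq_{\rm lex} [0,B_{2,3},1]$ forces $B_{2,2}=1$.

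\section{SET VARIABLES}

On set variables $S_1,\ldots,S_n$, precedence of $j$ over $k$ means that
the first set containing exactly one of the two, if there is such a set,
contains $j$ \cite{ll04}. Let $c_j$ be the binary number whose $i$th
most significant bit records whether $j \in S_i$. Then $j$ precedes $k$
iff $c_j \geq c_k$. The next result is Theorem~6 of \cite{w06}, with
three sets in place of five.

\begin{theorem}
On set variables, BC on \PREC\ is in general strictly stronger than BC
on the precedence constraints for all pairs of values.
\end{theorem}
\myproof
A global bound support serves for each pair. Now take
$S_1 \subseteq \{1,2\}$, $S_2 \subseteq \{2\}$ and $S_3=\{1,3\}$. That
is, $c_1 \in \{1,5\}$, $c_2 \in \{0,2,4,6\}$ and $c_3=1$. The solutions
of $c_1 \geq c_2 \geq c_3$ are $(5,2,1)$ and $(5,4,1)$. These cover
every choice but $1 \not\in S_1$. That choice is supported by $(1,0,1)$
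for the two pairs involving the value 1, and by $(1,2,1)$ for the third
pair.
\myqed

Our last result is Theorem~7 of \cite{w06}. The reduction from 1-in-3
SAT given there does not establish it. Choosing the set for ``false'' at
every Boolean variable orders all the values before any clause is
reached, whatever the formula. We reduce from vertex cover instead.

\begin{theorem}\label{hard}
It is NP-hard to enforce BC on \PREC\ over set variables with
cardinality bounds.
\end{theorem}
\myproof
Take a graph on vertices $1,\ldots,N$ and an integer $K \leq N$.
Deciding if it has a vertex cover of size $K$ is NP-hard \cite{karp}. We
list the values $1,\ldots,2N$. The sequence begins with the fixed sets
$S_u=\{2u-1,2u\}$ for $u=1,\ldots,N$. Next comes a set
$T \subseteq \{1,3,\ldots,2N-1\}$ with $|T|=K$. Last, each edge $uv$ has
a set $E_{uv} \subseteq \{2u,2v\}$ with $|E_{uv}|=1$.

The fixed sets correctly order any two values that belong to different
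vertices. The remaining pairs are $2u-1,2u$. Such a pair is correctly
ordered iff $2u-1 \in T$ or no edge set contains $2u$. A choice of $T$
thus extends to a bound support iff $\{u \mid 2u-1 \in T\}$ is a vertex
cover. Enforcing BC decides whether a bound support exists.
\myqed

\section{RELATED WORK}

Value precedence constraints, and propagators for one pair of values,
are due to Law and Lee \cite{ll04}. The closest work to ours is Walsh's
\cite{w06}. Apart from Theorem~\ref{least} and the explicit size bounds,
the statements proved here are his. So are the ternary encoding and the
example from which $(*)$ is cut. Gange and Stuckey later gave an
efficient GAC propagator and decomposition for the global constraint
\cite{gs}, and our use of a running maximum to write the encoding
follows them. Extending supports along a chain is the usual argument for
Berge-acyclic constraints, and the two sweeps are those of Pesant's
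propagator for regular languages \cite{pesant}.

Two of our ideas have precedents in a later paper of Walsh \cite{w07}.
The proof of its Theorem~8 builds supports for adjacent values by
avoiding the larger value where possible. The proof of its Theorem~1
lets one value of a pair unlock the other, a device that we carry over
to set variables in Theorem~\ref{hard}. That paper also offers a five
variable example against the decomposition into adjacent pairs (its
Theorem~4). This does not give another proof of Theorem~\ref{main}: it
has $X_4 \in \{1,4\}$ and $X_5=5$ with no earlier 4, so $P(4,5)$ does
prune. Finally, Frisch {\it et al.} observed that pairwise reasoning
loses propagation on a chain of lexicographical orderings \cite{fhkmw}.

\section{CONCLUSIONS}

Pairwise precedence constraints can miss a pruning because each may
avoid its own larger value, although some variable has to take one of
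these values. Three variables are enough to show this for all pairs at
once, or four if every value is listed, and fewer will not do. The same
reasoning covers partial interchangeability and the 0/1 matrix model.
For set variables, we gave a smaller separating example and a correct
reduction for the case with cardinality bounds.

\end{document}
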